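# Sharp Limits of Privacy in Bayesian Time Series Matching for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adversary who holds a training trace of length $l$ for each of $n$ users can try to match these traces to anonymized traces of length $m$. For i.i.d. and Markov chain models with a fixed number $r$ of states and $d$ free parameters, privacy is known to be lost at $\min(m,l)=n^{2/d}$, up to factors $n^{\pm\alpha}$. We remove these factors. Perfect anonymity holds if and only if $\min(m,l)/n^{2/d}\to0$, and there is no privacy if and only if this ratio tends to infinity. Below the threshold, we find the entropy of a user's pseudonym up to $o(1)$ as the traces grow. We then treat the i.i.d. model when $r$ grows with $n$ at an arbitrary rate. The threshold becomes $ml/(m+l+r)\asymp d(n^{2/d}-1)$. We locate it exactly and show that, for the uniform prior, the optimal error probability has a Gaussian profile across it.

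**Index Terms**—Anonymization, statistical matching, conditional entropy, large alphabets, Markov chains.

## I. Introduction

Connected devices continually report where their owners are and what they do. Such traces reflect habits that persist over time, so an old trace with a name attached can be used to recognize a new trace without one. A basic privacy-preserving mechanism is anonymization, which replaces names by random pseudonyms. Changing pseudonyms often reduces utility, and a designer therefore needs to know how long one pseudonym can safely be kept.

In [2]–[4], optimal matching tests and their errors are studied for a fixed number of users. In [5], [6], the number $n$ of users grows and the adversary knows every user's distribution. Takbiri, Goeckel, Houmansadr, and Pishro-Nik [1] replace this knowledge by training traces. For a fixed model with $d$ free parameters, they prove perfect anonymity when $\min(m,l)\le cn^{2/d-\alpha}$, and no privacy when $m$ and $l$ are of order $n^{2/d+\alpha}$.

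The problem is also an instance of database alignment. There, first-order thresholds compare a mutual information with $\log n$ [7], [8]. For point clouds with additive noise in fixed dimension, the order of the critical noise level is known [9], [10], and the posterior at that level is studied in [11]. An all-or-nothing threshold for high-dimensional Gaussian clouds is proved in [12]. The uncertainty about one target among identically distributed decoys is analyzed in [13]. In our problem the adversary has information on every user and can also reason by elimination.

We keep the setting and both metrics of [1], and we strengthen its theorems in three ways.

First, [1] leaves a polynomial gap between its two regimes. We give necessary and sufficient conditions for each regime, for both i.i.d. and Markov traces, assuming only that the prior density is bounded (Theorems 1 and 2).

Second, [1] shows that the entropy of the pseudonym diverges. We determine this entropy up to a constant for all $n,m,l$, and up to $o(1)$ for growing traces in the anonymous regime (Theorem 1).

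Third, the alphabet in [1] is fixed, whereas a set of locations or web pages may be larger than the population. For i.i.d. traces on an alphabet of any size $r$, we show that the threshold is
$$
\frac{ml}{m+l+r}\asymp (r-1)\left(n^{2/(r-1)}-1\right).
$$
When $r\to\infty$, we find its exact position and the width of the transition (Theorems 3 and 4 and Corollary 1). These results concern deviations much smaller than $\log n$ in the mutual information, which first-order criteria do not resolve.

Section II sets up the problem, and Section III proves bounds that hold for any trace model. Section IV treats i.i.d. and Markov traces with fixed $r$, and Section V treats growing $r$. Section VI concludes.

## II. Framework

User $u\in\{1,\dots,n\}$ has an actual trace $\mathbf X_u=(X_u(1),\dots,X_u(m))$ and a training trace $\mathbf W_u$ of length $l$. Both take values in $\{0,\dots,r-1\}$.

Limits are taken as $n\to\infty$. The lengths $m,l\ge1$ and the time $k\le m$ may depend on $n$. Logarithms are natural. The positive constants $c,C$ may change from line to line but never depend on $n,m,l,k$, and $x\asymp y$ means $cy\le x\le Cy$. We define the *effective length*
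$$
s=\frac{ml}{m+l+r}.
$$

### A. Models and Metrics

***Data Points Model:*** The users are independent, and user $u$ has a hidden parameter $\mathbf p_u$ with density $f$. Given $\mathbf p_u$, the traces $\mathbf W_u$ and $\mathbf X_u$ are independent.

- In the i.i.d. model, $\mathbf p_u$ is the distribution of each sample, and $d=r-1\ge1$.
- In the Markov chain model, $\mathbf p_u$ is a transition matrix whose positive entries are the edges $E$ of a fixed irreducible aperiodic graph, and $d=|E|-r\ge1$. Each trace starts from a law $\nu_{\mathbf p}$ that is positive and continuous in $\mathbf p$, such as the stationary law.

Densities refer to Lebesgue measure after one entry is deleted from each row.

***Anonymization Mechanism:*** An independent uniform permutation $\Pi$ is drawn, and the traces $\mathbf Y_{\Pi(u)}=\mathbf X_u$ are released.

***Adversary Model:*** The adversary knows the model and sees $\mathbf W=(\mathbf W_u)_u$ and $\mathbf Y=(\mathbf Y_u)_u$.

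Both definitions below are from [1].

**Definition 1.** Let $P_e$ be the least error probability of an estimate of $X_1(k)$ from $(\mathbf W,\mathbf Y)$. User 1 has *no privacy* if $P_e\to0$.

**Definition 2.** Let $H_n=H(\Pi(1)\mid\mathbf W,\mathbf Y)$. User 1 has *perfect anonymity* if $H_n\to\infty$.

Let $P(w,x)$ be the law of $(\mathbf W_1,\mathbf X_1)$, with marginals $P(w)$ and $P(x)$. We write
$$
L(w,x)=\frac{P(w,x)}{P(w)P(x)},\qquad L=L(\mathbf W_1,\mathbf X_1),\qquad I=\mathbb E\log L .
$$
For $v\ne1$ we have
$$
\mathbb E[L(\mathbf W_1,\mathbf X_v)\mid \mathbf W_1,\mathbf X_1]=1. \tag{1}
$$
Finally, $\beta=\mathbb E\max_x\mathbb P(X_1(k)=x\mid\mathbf W_1)$ is the best probability of guessing $X_1(k)$ when nothing is released.

## III. General Trace Model

This section uses only the fact that the pairs $(\mathbf W_u,\mathbf X_u)$ are i.i.d. Define
$$
M_{uj}=\mathbb P(\Pi(u)=j\mid\mathbf W,\mathbf Y),\qquad R_u=\frac{nM_{u,\Pi(u)}}{L(\mathbf W_u,\mathbf X_u)} .
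$$

### A. Perfect Anonymity Analysis

We first show that the posterior probability of the true pseudonym is rarely much larger than $L/n$.

**Lemma 1.** For every $t>0$, $\mathbb E\log(1+tR_1)\le2\sqrt t$. In particular, $\mathbb P(R_1>K)\le3/\sqrt K$ for every $K>0$.

*Proof.* The probability that $(\mathbf W,\mathbf Y,\Pi)=(w,y,\pi)$ is
$$
\frac1{n!}\prod_uP(w_u)P(y_u)\prod_uL(w_u,y_{\pi(u)}).
$$
Set $M=0$ at observations of probability zero. For a set $S$ of $j$ users,
$$
\mathbb E\prod_{u\in S}R_u\le\frac{n^j}{n!}\sum_{w,y}\prod_uP(w_u)P(y_u)\sum_\pi\prod_{u\notin S}L(w_u,y_{\pi(u)})\prod_{u\in S}M_{u,\pi(u)} .
$$
Fix one of the $n!/j!$ restrictions of $\pi$ to the complement of $S$. The sum of the last product over its completions is at most 1, since each row of $M$ sums to at most 1. The remaining sum over $(w,y)$ equals 1. Hence $\mathbb E\prod_{u\in S}R_u\le n^j/j!$, and
$$
\mathbb E\prod_{u=1}^n(1+tR_u)\le\sum_j\binom nj\frac{(tn)^j}{j!}\le\sum_j\frac{(n\sqrt t)^{2j}}{(j!)^2}\le e^{2n\sqrt t}.
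$$
The $R_u$ have the same law, so Jensen's inequality gives the first claim. Markov's inequality with $t=1/K$ gives the second. ∎

This determines the entropy to within two nats.

**Lemma 2.** $\ \mathbb E\log(1+n/L)-2\le H_n\le\mathbb E\log(1+n/L)$.

*Proof.* We have $H_n=-\mathbb E\log M_{1,\Pi(1)}$ and $1+n/L\le(1+R_1)/M_{1,\Pi(1)}$. Lemma 1 with $t=1$ gives the lower bound.

For the upper bound we use the likelihood decoder and the Jensen step of [14]. Let $q_j$ be the distribution proportional to $L(\mathbf W_1,\mathbf Y_j)$. By (1),
$$
\mathbb E[1/q_{\Pi(1)}\mid\mathbf W_1,\mathbf X_1]=1+(n-1)/L. \tag{2}
$$
Since $H_n\le\mathbb E\log(1/q_{\Pi(1)})$, Jensen's inequality finishes the proof. ∎

When $L$ is much smaller than $n$, the error vanishes. Define
$$
h(y)=(1+y)\log(1+y)-y\log y=\int_0^1\log(1+y/x)\,dx ,
$$
and note that $\log(1+y)\le h(y)\le1+\log(1+y)$.

**Lemma 3.** Let $\varepsilon=\mathbb E\,h(L/n)$. Then $|H_n-\log n+I|\le\varepsilon+\sqrt{2\varepsilon}$. If $\varepsilon\to0$, then $\mathbb P(R_1>K)\to0$ for every $K>1$.

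*Proof.* ***First Step:*** Keep the law $P$ fixed, and let $H_j$ be the entropy in the problem with $j$ users. Revealing $\Pi(j+1),\dots,\Pi(n)$ leaves exactly that problem. Therefore $H_j\le H_n$, and the chain rule gives
$$
\sum_{j=1}^nH_j=H(\Pi\mid\mathbf W,\mathbf Y)\ge\log n!-nI .
$$
The inequality is the usual converse bound $I(\Pi;\mathbf W,\mathbf Y)\le I(\mathbf W;\mathbf X)=nI$, as in [7].

Put $a_j=H_j-\log j+I$, so that $\sum_ja_j\ge0$. Lemma 2 gives $a_j\le\varepsilon_j:=\mathbb E\log(1+L/j)$. Both $\varepsilon_n$ and $\frac1n\sum_j\varepsilon_j$ are at most $\varepsilon$. In particular, $a_n\le\varepsilon$.

Suppose that $a_n=-\delta<0$. Since $H_j\le H_n$, we also have $a_j\le-\delta-\log(j/n)$. Hence $a_j\le\varepsilon_j-(\delta+\log(j/n))^+$. Averaging over $j$ gives
$$
\varepsilon\ge\int_0^1(\delta+\log x)^+dx=\delta-1+e^{-\delta}\ge\frac{\delta^2}{2+\delta},
$$
so $\delta\le\varepsilon+\sqrt{2\varepsilon}$.

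***Second Step:*** Let $R'=R_1(1+L/n)$. Conditioning on $(\mathbf W,\mathbf Y)$ and then using (1),
$$
\mathbb E\frac1{R'}\le\mathbb E\sum_{v=1}^n\frac{L(\mathbf W_1,\mathbf X_v)}{n+L(\mathbf W_1,\mathbf X_v)}\le\varepsilon+1 .
$$
Also $\mathbb E\log R'=\varepsilon_n-a_n$. Thus $\mathbb E[1/R'-1+\log R']\le3\varepsilon+\sqrt{2\varepsilon}$. The function $1/x-1+\log x$ is nonnegative and is strictly increasing for $x\ge1$. Since $R_1\le R'$, the second claim follows. ∎

### B. No Privacy Analysis

An adversary might guess a data point without finding the pseudonym. The next bound accounts for this.

**Lemma 4.** For $0<\eta\le1$ and $K>0$,
$$
\max\Big\{\beta,\ \mathbb E\frac L{L+n}\Big\}\le1-P_e\le\mathbb P(L>\eta n)+\mathbb P(R_1>K)+K(\beta+2\sqrt\eta).
$$

*Proof.* The adversary can ignore $\mathbf Y$, or can output $Y_j(k)$ with $j$ drawn from $q$. With (2) and Jensen's inequality, these choices give the lower bound.

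For the upper bound, define
$$
Z_x=\frac1n\sum_{v=1}^nL(\mathbf W_1,\mathbf X_v)\,\mathbf 1\{X_v(k)=x,\ L(\mathbf W_1,\mathbf X_v)\le\eta n\}.
$$
Given $(\mathbf W,\mathbf Y)$, the event $\{X_1(k)=x,\ L\le\eta n,\ R_1\le K\}$ has probability at most $KZ_x$. This is because each contributing index $j$ has $M_{1j}\le KL(\mathbf W_1,\mathbf Y_j)/n$.

The term $v=1$ of $Z_x$ is at most $\eta$. Put $\beta_x=\mathbb P(X_1(k)=x\mid\mathbf W_1)$. Given $\mathbf W_1$, the sum of the other terms has mean at most $\beta_x$ and variance at most $\eta\beta_x$. These variances add up to at most $\eta$. Hence $\mathbb E\max_xZ_x\le\eta+\beta+\sqrt\eta$, which proves the bound. ∎

## IV. $r$-State i.i.d. and Markov Chain Models

Here $r$ and $f$ are fixed, and constants may depend on the model. Note that $s\asymp\min(m,l)$. We assume only that $f$ is bounded.

Let row $i$ of $\mathbf p$ have $d_i+1$ positive entries $p_{ij}$, so that $\sum_id_i=d$. Let $\rho_i$ be the stationary probability of state $i$. We view the i.i.d. model as having a single row, with $\rho_1=1$. The determinant of the Fisher information is
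$$
J(\mathbf p)=\prod_i\rho_i^{d_i}\Big/\prod_{i,j}p_{ij}.
$$

Expansions like (3) below are due to Clarke and Barron [15], and to Atteson [16] for Markov chains. We include a proof because we need a uniform moment bound, for priors that may be discontinuous and may reach the boundary.

**Lemma 5.** For all $m,l$, we have $\mathbb E(\log L-\frac d2\log s)^2\le C$. If $\min(m,l)\to\infty$, then
$$
I=\frac d2\log\frac s{2\pi e}-\mathbb E\log\frac{f(\mathbf p_1)}{\sqrt{J(\mathbf p_1)}}+o(1). \tag{3}
$$

*Proof.* Write $\mathbf p=\mathbf p_1$. Let $T$ be $\mathbf W_1$, $\mathbf X_1$, or the pair of them, and let $t$ be its total length. Let $N_{ij}$ be its transition counts, with row sums $N_i$. Let $\nu(\mathbf p)$ be the product of the probabilities of its initial states. In the i.i.d. model, use symbol counts and $\nu=1$.

Let $D$ be the product Dirichlet density proportional to $\prod p_{ij}^{N_{ij}}$, and put $\Gamma=\int f\nu D$. Define
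$$
\zeta_T=\log\frac{P(T\mid\mathbf p)}{P(T)}-\frac d2\log t=\log\frac{\nu(\mathbf p)}\Gamma+\log D(\mathbf p)-\frac d2\log t .
$$
Conditional independence gives
$$
\log L=\zeta_{\mathbf W_1}+\zeta_{\mathbf X_1}-\zeta_{(\mathbf W_1,\mathbf X_1)}+\frac d2\log\frac{ml}{m+l}.
$$
It therefore suffices to prove that $\mathbb E\zeta_T^2\le C$ and that $\mathbb E\zeta_T\to-\frac d2\log(2\pi e)-\mathbb E\log(f/\sqrt J)$.

Let $U$ be the law of $(\mathbf p,T)$ when the parameter and the initial states are uniform. The true law has a bounded density with respect to $U$. Under $U$, the posterior density of $\mathbf p$ is $D$.

***First Step:*** The variables $\nu(\mathbf p)$ and $\Gamma$ are bounded. We have $\mathbb E[1/\nu(\mathbf p)]\le r^2$. Since $\Gamma$ is a constant multiple of $P(T)/U(T)$, we also have $\mathbb E[1/\Gamma]\le C$. So $\log(\nu(\mathbf p)/\Gamma)$ has a bounded second moment.

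The empirical frequencies converge to $\mathbf p$. Hence $\mathbb E_U[g(\mathbf p)\mid T]-g(\mathbf p)\to0$ in $L^1(U)$ for uniformly continuous $g$, and by approximation for every bounded measurable $g$. Apply this to the finitely many possible functions $f\nu$. It follows that $\log(\nu(\mathbf p)/\Gamma)\to-\log f(\mathbf p)$ in probability under the true law.

***Second Step:*** Stirling's formula gives
$$
\log D(\mathbf p)-\frac d2\log t=\sum_i\Big[\Big(d_i+\frac12\Big)\log\frac{N_i+1}t-\frac12\sum_j\log\frac{N_{ij}+1}t\Big]-\Lambda+O(1), \tag{4}
$$
where
$$
\Lambda=\sum_{i,j}N_{ij}\log\frac{N_{ij}}{N_ip_{ij}}=\log\frac{\max D}{D(\mathbf p)} .
$$
The $O(1)$ term is uniformly bounded, and it tends to $-\frac d2\log2\pi$ when all counts diverge.

Let $\eta=\min p_{ij}$. Given the past, a block of $r$ steps increases any specified count with probability at least $\eta^r$. So $N_{ij}$ dominates a binomial variable with this success probability and $b$ trials, where $b+1\ge ct$. This gives $\mathbb E[\eta^rt/(N_{ij}+1)]\le C$. Also $\mathbb E\log^2\eta<\infty$, because $f$ is bounded. Since $N_{ij}\le N_i\le t$, the sum in (4) has a bounded second moment. It tends to $\frac12\log J(\mathbf p)$ because $N_{ij}/t\to\rho_ip_{ij}$.

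Let $\hat{\mathbf p}$ maximize $D$ on the closed parameter set. By log-concavity,
$$
\mathbb E_U[e^{\Lambda/2}\mid T]=\int\sqrt{D(\hat{\mathbf p})D(\mathbf x)}\,d\mathbf x\le\int D\Big(\frac{\hat{\mathbf p}+\mathbf x}2\Big)d\mathbf x\le2^d .
$$
Thus $\mathbb E\Lambda^2\le C$.

Given $\mathbf p$, the rows of $(N_{ij}-N_ip_{ij})/\sqrt t$ converge to independent centered normal vectors with covariances $\rho_i(p_{ij}\mathbf 1\{j=j'\}-p_{ij}p_{ij'})$ [17]. Pooling two independent traces preserves this limit. A Taylor expansion then gives $2\Lambda\Rightarrow\chi^2_d$.

Every term of $\zeta_T$ converges in law and has a bounded second moment, so its expectation converges. Adding the limits proves the lemma. ∎

### A. Perfect Anonymity Analysis

Our first theorem identifies the anonymous regime and measures the anonymity in it.

**Theorem 1.** In the $r$-state i.i.d. and Markov chain models,
$$
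\left|H_n-\log\left(1+ns^{-d/2}\right)\right|\le C\qquad\text{for all }n,m,l. \tag{5}
$$
Moreover:

- User 1 has perfect anonymity if and only if $\min(m,l)=o(n^{2/d})$.
- In that case $P_e=1-\beta+o(1)$, so the released traces give no asymptotic advantage in guessing $X_1(k)$.
- If in addition $\min(m,l)\to\infty$, then
$$
H_n=\log n-\frac d2\log\frac{ml}{2\pi e(m+l)}+\mathbb E\log\frac{f(\mathbf p_1)}{\sqrt{J(\mathbf p_1)}}+o(1). \tag{6}
$$

*Proof.* The function $\log(1+e^x)$ is 1-Lipschitz. Hence Lemmas 2 and 5 give (5), which implies the first item.

Suppose that $s=o(n^{2/d})$. By Lemma 5, $L/n\to0$ in probability and $h(L/n)$ has a bounded second moment. Therefore $\varepsilon\to0$ in Lemma 3. That lemma and (3) give (6). For the second item, use Lemmas 3 and 4, letting first $n\to\infty$ and then $K\downarrow1$ and $\eta\downarrow0$. ∎

For example, in the two-state i.i.d. model with a uniform prior, (6) reads
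$$
e^{H_n}\sim n\sqrt{\frac{2\pi}e\Big(\frac1m+\frac1l\Big)}.
$$

### B. No Privacy Analysis

Any diverging factor above $n^{2/d}$ destroys privacy, and no constant factor does. The proof of the second fact exchanges two nearby users, an idea also used for point clouds in [9], [10].

**Theorem 2.** In the $r$-state i.i.d. and Markov chain models, user 1 has no privacy at time $k$ if and only if $\min(m,l)/n^{2/d}\to\infty$.

*Proof.* If the ratio diverges, then $L/n\to\infty$ in probability by Lemma 5, and $P_e\to0$ by Lemma 4. Otherwise, pass to a subsequence on which $t:=\min(m,l)\le Cn^{2/d}$.

***First Step:*** Choose a compact set $\mathcal R_0$ of interior parameters with prior mass at least $1/2$. On this set, all edge probabilities and initial probabilities are at least some $\eta>0$.

There is $\omega>0$ such that $\mathbb P(X_1(k)=x\mid\mathbf p_1)\ge\omega$ for all $k$, all $x$, and all $\mathbf p_1\in\mathcal R_0$. In the i.i.d. model take $\omega=\eta$. In the Markov model take $\omega=\eta^{k_0}$, where any two states are joined by a walk of exactly $k_0$ edges.

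For $\mathbf p,\mathbf p'\in\mathcal R_0$, the Kullback–Leibler divergence between the laws of length-$t$ traces is at most
$$
\mathrm{KL}(\nu_{\mathbf p}\|\nu_{\mathbf p'})+Ct|\mathbf p-\mathbf p'|^2,
$$
with the first term absent in the i.i.d. model. Partition $\mathcal R_0$ by cubes of side $c/\sqrt t$. For small $c$, Pinsker's inequality shows that these laws are within total variation distance $\omega/4$ inside each cell.

There are at most $C_1n$ cells for some constant $C_1$. The cells of mass at least $1/(4C_1n)$ have total mass at least $1/4$. Let $A$ be the event that $\mathbf p_1$ lies in a cell containing another user's parameter. For $n\ge2$,
$$
\mathbb P(A)\ge\tfrac14\left[1-\left(1-\tfrac1{4C_1n}\right)^{n-1}\right]\ge c .
$$

***Second Step:*** On $A$, let $v$ be the first such other user. Write $\theta=(\mathbf p_u)_u$, and obtain $\theta'$ by exchanging $\mathbf p_1$ and $\mathbf p_v$. This exchange preserves $A$, $v$, and the prior.

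Fix an estimator, and let $e(\theta)$ be its conditional error probability. Let $\tilde e(\theta)$ be the same probability after $\mathbf X_1$ and $\mathbf X_v$ are exchanged. Given the traces, this exchange leaves the law of $(\mathbf W,\mathbf Y)$ unchanged. Hence
$$
e(\theta)+\tilde e(\theta)\ge\mathbb P(X_1(k)\ne X_v(k)\mid\theta)\ge\omega .
$$

If $m\le l$, the law of the exchanged traces is within $\omega/2$ of the original law given $\theta$. If $l<m$, it is within $\omega/2$ of the original law given $\theta'$, since these two laws differ only in $\mathbf W_1$ and $\mathbf W_v$. In either case, averaging over $A$ gives $2\,\mathbb E[e(\theta)\mathbf 1_A]\ge\frac\omega2\mathbb P(A)$. Thus $P_e\ge c$ along the subsequence. ∎

## V. i.i.d. Model with a Growing Number of States

Now let $r\to\infty$ at any rate. The uniform density on the simplex is $(r-1)!$, and we assume
$$
0<\delta_1\le\frac{f}{(r-1)!}\le\delta_2<\infty
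$$
with fixed $\delta_1,\delta_2$. This is the two-sided bound of [1], made uniform in $r$. Constants in this section do not depend on $r$.

Put
$$
\lambda=\frac lr,\qquad\mu=\frac mr,\qquad\tau=\lambda+\mu,\qquad y=\frac sr=\frac{\lambda\mu}{1+\tau},\qquad\kappa=\min(1,y).
$$
Then $\kappa\asymp\min(1,\lambda)\min(1,\mu)$.

Let $G$ be a standard exponential variable. Given $G$, let $a$ and $b$ be independent Poisson variables with means $\lambda G$ and $\mu G$. They model the two counts of one symbol. Their joint law is
$$
Q(a,b)=\binom{a+b}a\frac{\lambda^a\mu^b}{(1+\tau)^{a+b+1}},
$$
and its marginals $Q_1,Q_2$ are geometric with means $\lambda,\mu$.

Let $\varphi=\log(Q/(Q_1Q_2))$ and $\psi=\mathbb E_Q\varphi$. Let $\xi$ be $\varphi$ minus its $L^2(Q)$ projection on the span of $1,a,b$, and put $\sigma^2=\mathbb E_Q\xi^2$. Our results are stated in terms of
$$
I_*=r\psi-\tfrac12\log(1+y),\qquad V=r\sigma^2,\qquad z=\frac{I_*-\log n}{\sqrt V}. \tag{7}
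$$
We write $Z$ for a standard normal variable and $\Phi$ for its distribution function.

**Lemma 6.** With absolute constants, for all $\lambda,\mu>0$:

1. $\sigma^2\asymp\kappa$ and $\mathbb E_Q\xi^4\le C\kappa$. In particular, $V\asymp\min(r,s)$.
2. $c\kappa\le\psi\le\log(1+y)$ and $|\psi-\frac12\log(1+y)|\le C\kappa$.
3. If $\lambda,\mu\to\infty$, then $\psi=\frac12\log\frac{e^{1+\gamma}y}{2\pi}+o(1)$, where $\gamma$ is Euler's constant. If $\lambda,\mu\to0$, then $\psi\sim(2\log2-1)y$.

*Proof.* By symmetry, assume $\mu\le\lambda$. Put $t=a+b$ and $q=\mu/\tau\le1/2$. Then $t$ is geometric with mean $\tau$. Given $t$, the count $b$ has the binomial law $B(b;t,q)$, which satisfies
$$
B(b;t,q)\le C(1+tq)^{-1/2}\le C\,(q(t+1))^{-1/2}. \tag{8}
$$
The affine functions of $(a,b)$ have the orthonormal basis
$$
1,\qquad e_1=\frac{t-\tau}{\sqrt{\tau(1+\tau)}},\qquad e_2=\frac{b-qt}{\sqrt{\mu(1-q)}} .
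$$
We have $\mathbb Ee_1^4=9+1/(\tau(1+\tau))$ and $\mathbb E(b-qt)^4\le\mathbb E[3(tq)^2+tq]\le C(\mu^2+\mu)$. Hence $\mathbb Ee_i^4\le C/\kappa$ for $i=1,2$.

***First Step:*** The function $\varphi$ differs from $g=\log\binom{a+b}a$ by an affine function. We find a function $g_0$ that also differs from $g$ by an affine function and satisfies
$$
\mathbb Eg_0^2+\mathbb Eg_0^4\le C\kappa. \tag{9}
$$

If $\lambda\le1$, take $g_0=g$. Then $0\le g\le ab$ and $\mathbb E(ab)^4\le C\lambda\mu$, which gives (9).

If $\mu\le1\le\lambda$, take $g_0=g-b\log\lambda=\sum_{i=1}^b\log\frac{a+i}{i\lambda}$. Then
$$
|g_0|\le b^2\Big(1+\Big|\log\frac{a+1}\lambda\Big|\Big).
$$
The logarithm has bounded moments of every order, because $Q(a+1\le x\lambda)\le x$ and $\mathbb E(a+1)\le2\lambda$. Also $\mathbb E[b^8\mid G,a]\le C\mu(1+G^8)$. The Cauchy–Schwarz inequality gives (9).

If $\mu\ge1$, take $g_0=\log B(b;t,q)+\frac12\log\mu$. By (8), $\mathbb Ee^{g_0}\le C\,\mathbb E\sqrt{\tau/(t+1)}\le C$. For $K\ge1$, splitting on the event $|b-qt|\le K\sqrt\mu$ gives
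$$
Q(g_0\le-x)\le K^{-2}+3Ke^{-x}.
$$
Taking $K=e^{x/3}$ shows that both tails of $g_0$ are exponential, so (9) holds.

Now $\xi=g_0-\mathbb Eg_0-\sum_i\mathbb E[g_0e_i]e_i$, and each coefficient is $O(\sqrt\kappa)$. Therefore $\sigma^2\le C\kappa$ and $\mathbb E\xi^4\le C\kappa$.

***Second Step:*** Let $\mu\ge1$, with $g_0$ as in the last case. The geometric law with mean $x$ has entropy $h(x)=\log(ex)+O(1/x)$. Hence
$$
\psi=h(\lambda)+h(\mu)-h(\tau)-\tfrac12\log\mu+\mathbb Eg_0=\tfrac12\log y+O(1). \tag{10}
$$
Along any sequence with $\mu\to\infty$, the de Moivre–Laplace local limit theorem gives
$$
\left(g_0+\tfrac12\log(2\pi(1-q)),\ e_1,\ e_2\right)\Rightarrow\left(-\tfrac12\log G-\tfrac12Z^2,\ G-1,\ \sqrt G\,Z\right),
$$
with $G$ and $Z$ independent. The fourth moment bounds make the first two moments converge.

We have $\mathbb E\log G=-\gamma$, $\operatorname{Var}(\log G)=\pi^2/6$, and $\operatorname{Cov}(G,\log G)=1$. It follows that $\sigma^2\to\frac14+\frac{\pi^2}{24}$. Since $y\sim\mu(1-q)$, the exact identity in (10) gives the first limit in item 3. In particular, there is a constant $\mu_0$ such that $\sigma^2\ge c$ and $\psi\ge c$ whenever $\mu\ge\mu_0$.

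***Third Step:*** Let $\mu\le\mu_0$. For each integer $0\le j\le\lambda$,
$$
g(2j+1,1)-g(2j+1,0)-g(j,1)+g(j,0)=\log2 .
$$
This alternating sum vanishes on affine functions, so it also equals $\log2$ for $\xi$ and for $\varphi$.

For $a\in\{j,2j+1\}$ we have $(\lambda/(1+\tau))^a\ge c\min(1,\lambda)$. Each of the four points therefore has probability at least $c\kappa(j+1)/(1+\lambda)^2$. Each point occurs for at most two values of $j$. Summing over $j$ shows that the events $|\xi|\ge\frac14\log2$ and $|\varphi|\ge\frac14\log2$ each have probability at least $c\kappa$. Hence $\sigma^2\ge c\kappa$ and $\psi=\mathbb E[\varphi+e^{-\varphi}-1]\ge c\kappa$.

***Fourth Step:*** We use the classical identity
$$
\sum_{a,b\ge0}\binom{a+b}a^2u^av^b=\left((1-u-v)^2-4uv\right)^{-1/2},\qquad\sqrt u+\sqrt v<1 .
$$
Taking $u=\lambda(1+\lambda)/(1+\tau)^2$ and $v=\mu(1+\mu)/(1+\tau)^2$ gives $\mathbb Ee^\varphi=1+y$. By Jensen's inequality, $\psi\le\log(1+y)$. Together with (10) and $y\le\mu$, this completes item 2.

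Finally, put $\ell=e^\varphi$. Then
$$
y=\sum Q_1Q_2(\ell-1)^2,\qquad\psi=\sum Q_1Q_2(\ell\log\ell-\ell+1).
$$
If $\lambda\to0$, then at the point $(1,1)$ we have $Q_1Q_2\sim y$ and $\ell\to2$. The other points thus contribute $o(y)$ to the first sum. They also contribute $o(y)$ to the second, since $0\le\ell\log\ell-\ell+1\le(\ell-1)^2$. This proves the second limit in item 3. ∎

Let $a_j$ and $b_j$ be the numbers of occurrences of symbol $j$ in $\mathbf W_1$ and $\mathbf X_1$, and define
$$
\Xi=V^{-1/2}\sum_j\xi(a_j,b_j).
$$
Let $P_0$ be the law of $(\mathbf W_1,\mathbf X_1)$ under the uniform prior. Our assumption on $f$ gives
$$
\delta_1P_0\le P\le\delta_2P_0. \tag{11}
$$
The next proof follows the conditioning method of Le Cam [18] and Holst [19], with estimates that are uniform in $\lambda$ and $\mu$.

**Lemma 7.** For $r\ge6$, we have $|\log L-I_*-\sqrt V\,\Xi|\le C$ and $\mathbb E\,\Xi^2\le C$. If $r,s\to\infty$, then $\Xi\Rightarrow Z$ under $P_0$.

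*Proof.* By (11), replacing $P$ by $P_0$ changes the function $\log L$ by $O(1)$ and second moments by a bounded factor. We may therefore assume that $P=P_0$, and by symmetry that $\mu\le\lambda$. We keep the notation of the previous proof.

***First Step:*** The Dirichlet integral shows that the law of the counts is proportional to $\prod_j\binom{a_j+b_j}{a_j}$. This is the law of $r$ independent $Q$-pairs conditioned on the events $A_1=\{\sum a_j=l\}$ and $A_2=\{\sum b_j=m\}$. Each count vector alone is uniform over the compositions of its total, as is a vector of i.i.d. geometric variables conditioned on its sum. Given the counts, the two traces are independent uniform arrangements. Consequently,
$$
\log L=\sum_j\varphi(a_j,b_j)+\log\frac{Q(A_1)Q(A_2)}{Q(A_1\cap A_2)} .
$$
On $A_1\cap A_2$, the functions $e_1$ and $e_2$ sum to zero over the symbols. So the first sum equals $r\psi+\sqrt V\,\Xi$.

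Put $S=\sqrt{\lambda\mu(1+\tau)}$. Stirling's formula gives
$$
Q(A_1)\asymp(r\lambda(1+\lambda))^{-1/2},\quad Q(A_2)\asymp(r\mu(1+\mu))^{-1/2},\quad Q(A_1\cap A_2)\asymp(rS)^{-1}.
$$
Since $(1+\lambda)(1+\mu)=(1+\tau)(1+y)$, the first claim follows.

***Second Step:*** The sum of $v$ independent copies of $(t,b)$ has the law $F_v(t,b)=N_v(t)B(b;t,q)$, where
$$
N_v(t)=\binom{t+v-1}t\frac{\tau^t}{(1+\tau)^{t+v}}=\frac v{t+v}\,B\Big(t;t+v,\frac\tau{1+\tau}\Big).
$$
The characteristic function of $N_v$ has modulus $(1+2\tau(1+\tau)(1-\cos\theta))^{-v/2}$. Fourier inversion gives $\max N_v\le C(v\tau(1+\tau))^{-1/2}$ for $v\ge2$. Also $N_v(t)/(t+1)=N_{v-1}(t+1)/((v-1)\tau)$. By (8), for $v\ge3$,
$$
F_v(t,b)^2\le\frac{C\,N_v(t)N_{v-1}(t+1)}{(v-1)\mu}\le\frac C{(vS)^2}.
$$

Under $P_0$, any fixed set of $r-v$ count pairs has the density
$$
\Delta=\frac{F_v(l+m-t',\,m-b')}{F_r(l+m,m)}\le\frac{Cr}v \tag{12}
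$$
with respect to independent $Q$-pairs. Here $t'$ and $b'$ are the totals over that set. Splitting the symbols into two halves gives $\mathbb E\,\Xi^2\le C$.

***Third Step:*** Let $r,s\to\infty$. Fix $0<\epsilon<1/3$ and put $v=\lceil\epsilon r\rceil$. The variables $\xi/\sigma,e_1,e_2$ are centered and orthonormal, with fourth moments at most $C/\kappa=o(r)$. By Lyapunov's theorem, their sums over $r-v$ independent pairs, divided by $\sqrt r$, converge to $\sqrt{1-\epsilon}\,(Z_0,Z_1,Z_2)$ with independent standard normal coordinates.

Both $v$ and $v\mu$ diverge, since $m\ge s$. We apply the de Moivre–Laplace theorem to the two binomial factors of $F_v$. This gives
$$
F_v(t,b)\sim\frac{e^{-|x|^2/2}}{2\pi vS},\qquad x=\Big(\frac{t-v\tau}{\sqrt{v\tau(1+\tau)}},\ \frac{b-qt}{\sqrt{v\mu(1-q)}}\Big),
$$
uniformly for bounded $x$, and likewise with $r$ in place of $v$. Hence, jointly with the three sums,
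$$
\Delta\Rightarrow\epsilon^{-1}\exp\Big(-\frac{1-\epsilon}{2\epsilon}(Z_1^2+Z_2^2)\Big).
$$
This limit has mean 1 and is independent of $Z_0$, and $\Delta$ is bounded. So under $P_0$, the part of $\Xi$ coming from the first $r-v$ symbols converges to $\sqrt{1-\epsilon}\,Z_0$. By (12) with $v$ and $r-v$ interchanged, the remaining part has second moment at most $C\epsilon$ for large $r$. Letting $\epsilon\downarrow0$ completes the proof. ∎

In the next two proofs we pass to subsequences on which $V$ is bounded or $V\to\infty$. If $V$ is bounded, then $s$ and $I_*$ are bounded by Lemma 6, and so $z\to-\infty$. If $V\to\infty$, then $s\to\infty$ and the normal limit of Lemma 7 applies. In both cases,
$$
\log(L/n)=\sqrt V(\Xi+z)+O(1). \tag{13}
$$

### A. Perfect Anonymity Analysis

The entropy is the amount by which $\log n$ exceeds $I_*$, up to fluctuations of order $\sqrt V$.

**Theorem 3.** In the i.i.d. model with $r\to\infty$,
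$$
\left|H_n-(\log n-I_*)^+\right|\le C(1+\sqrt V). \tag{14}
$$
Moreover:

- If $z$ is bounded above, then user 1 has perfect anonymity.
- If $I_*>\log n$, then $H_n\le2+C(1+V)/(I_*-\log n)$.
- If the prior is uniform and $z\to z_0\in\mathbb R$, then $H_n\sim\sqrt V\,\mathbb E(Z-z_0)^+$.

*Proof.* Lemma 2 gives $|H_n-\mathbb E(\log(n/L))^+|\le2$. Lemma 7 gives $\mathbb E(\log L-I_*)^2\le C(1+V)$. These imply (14). With the inequality $(x-w)^+\le x^2/(4w)$ for $w>0$, they also imply the second item.

For the first item, (14) suffices when $V$ is bounded. When $V\to\infty$, Lemma 7 and (11) give $\mathbb P(\Xi\le-z-1)\ge c$ for large $n$. By (13), $H_n\ge c\sqrt V-C\to\infty$.

In the third item we must have $V\to\infty$. The claim follows from (13), the normal limit of $\Xi$, and its bounded second moment. ∎

### B. No Privacy Analysis

The number $z$ decides whether privacy is lost.

**Theorem 4.** In the i.i.d. model with $r\to\infty$:

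- User 1 has no privacy at time $k$ if and only if $z\to+\infty$.
- $P_e\to1$ if and only if $z\to-\infty$.
- If the prior is uniform, then $P_e=\Phi(-z)+o(1)$.

*Proof.* First,
$$
\beta\le\mathbb E\max_jp_1(j)\le\Big(\mathbb E\sum_jp_1(j)^2\Big)^{1/2}\le\sqrt{\frac{2\delta_2}{r+1}}\to0 .
$$
For any $\eta\to0$, apply Lemmas 1 and 4 with $K=(\beta+2\sqrt\eta)^{-1/2}$. This yields
$$
\mathbb P(L>n/\eta)-o(1)\le1-P_e\le\mathbb P(L>\eta n)+o(1).
$$

If $V$ is bounded, then $\log L$ is bounded in probability. Taking $\eta=n^{-1/2}$ gives $P_e\to1$. Since $z\to-\infty$, this agrees with all three claims.

If $V\to\infty$, take $\eta=\exp(-V^{1/4})$. By Lemma 7 and (11), the probability that $\Xi$ lies in an interval of vanishing length tends to zero, uniformly in the position of the interval. Hence (13) gives $P_e=\mathbb P(\Xi\le-z)+o(1)$. Under $P_0$ this probability is $\Phi(-z)+o(1)$, which is the third item. Applying (11) to the event and to its complement gives the first two. ∎

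We now express the threshold in terms of trace lengths. Call user 1 *protected* if $H_n\to\infty$ and $P_e\to1$. Call user 1 *exposed* if $H_n=O(1)$ and $P_e\to0$.

**Corollary 1.** Let $r\to\infty$ and $d=r-1$. There are absolute constants $c_1,c_2>0$ such that user 1 is

- protected if $s\le c_1d(n^{2/d}-1)$;
- exposed if $s\ge c_2d(n^{2/d}-1)$.

In the two regimes below, for every fixed $\alpha\in(0,1)$, user 1 is protected if $s\le(1-\alpha)s^*$ and exposed if $s\ge(1+\alpha)s^*$:
$$
s^*=\begin{cases}2\pi e^{-1-\gamma}\,r\,n^{2/(r-1)}&\text{if }r=o(\log n),\\[4pt]\dfrac{\log n}{2\log2-1}&\text{if }m,l=o(r).\end{cases}
$$

*Proof.* Suppose that $|I_*-\log n|\ge cw$ for some $w\to\infty$ with $w\ge cV$. By Theorems 3 and 4, user 1 is then protected if $I_*<\log n$ and exposed if $I_*>\log n$. We find such a $w$ in each case.

Lemma 6 gives $I_*/d=\psi+O(\kappa/d)$. For large $r$, it follows that $y':=e^{2I_*/d}-1\asymp y$ with absolute constants. Put $y^*=n^{2/d}-1$, so that
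$$
I_*-\log n=\frac d2\log\frac{1+y'}{1+y^*}.
$$
Choose $c_1$ and $c_2$ so that the two hypotheses imply $y'\le y^*/2$ and $y'\ge2y^*$, respectively. Then $w=d\min\{1,\max(y',y^*)\}$ has the required properties, since $w\ge\min(d,2\log n)$.

If $r=o(\log n)$, then $s^*\asymp dy^*$, so by the first part we may assume that $s\asymp s^*$. Then $\min(\lambda,\mu)\ge y\to\infty$. Lemma 6 gives $I_*-\log n=\frac d2(\log(s/s^*)+o(1))$, and we take $w=d$.

If $m,l=o(r)$, Lemma 6 gives $I_*\sim(2\log2-1)s$, and we take $w=\max(s,\log n)$. ∎

For large alphabets, the shorter trace no longer decides the outcome. Take $r=n$. Users are protected when $m=l=\lfloor\sqrt n\rfloor$. They are exposed when $l=n$ and $m=\lceil C\log n\rceil$ with $C$ large, although the shorter trace is now much shorter.

## VI. Conclusion

In the $m$–$l$ plane, the limits of privacy follow the level curves of $s=ml/(m+l+r)$.

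For a fixed i.i.d. or Markov chain model, perfect anonymity is equivalent to $s/n^{2/d}\to0$, and no privacy is equivalent to $s/n^{2/d}\to\infty$. The entropy of the pseudonym is given by (5) everywhere, and by (6) for growing traces below the threshold.

For i.i.d. traces on a growing alphabet, the threshold is $s\asymp d(n^{2/d}-1)$. The transition of the error probability is centered at $I_*=\log n$, and its width in $I_*$ is of order $\sqrt{\min(r,s)}$.

We have not treated Markov chains with a growing number of states. We have also not computed the limiting values of $H_n$ and $P_e$ when $r$ is fixed and $s/n^{2/d}$ tends to a positive constant.
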